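# CPCL: Polynomial-Time Sparse Regression under Arbitrary Multicollinearity within Unknown Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient methods for sparse regression lose accuracy as the predictors approach collinearity, whereas exhaustive subset search does not. We show that this loss is avoidable when the collinearity of each relevant variable is confined to a small group, even if the groups are unknown and the other variables are arbitrary. The proposed Certified Principal Component Lasso (CPCL) merges variables only when a submodular or semidefinite test proves that no admissible group separates them. It then applies $L_1$ penalization to the standardized principal components of the clusters. It runs in polynomial time, and its prediction bounds involve no eigenvalue of the design and no norm of the coefficients. With $q$ relevant variables, groups of size at most $g$ and generalized variance inflation factors at most $\Gamma$, the prediction error is $O(g^2\Gamma\sigma^2q\log p/n)$. For Gaussian designs with unknown covariance, $\mathrm{poly}(q,g,\Gamma)\log p$ observations suffice. If we assume only that the largest canonical correlation between the relevant and irrelevant variables is bounded away from one, $\exp\{O(\log^3 q)\}\log p$ observations suffice. If the two sets are independent, $O(q^2\log p)$ suffice. We also establish variable selection consistency.

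## 1 Introduction

We study the linear model

$$y=X\beta^*+\varepsilon, \tag{1}$$

where $X$ is an $n\times p$ design matrix, $p\ge2$, and $\varepsilon\sim N(0,\sigma^2I)$. The support $S$ of $\beta^*$ has at most $q$ elements.

Best subset selection has prediction error $O(\sigma^2q\log p/n)$ on every design, which is essentially the minimax rate (Raskutti et al. 2011). It searches about $p^q$ models, however. The Lasso (Tibshirani 1996) is fast, but its error is inflated by the inverse of a restricted eigenvalue or compatibility constant (Bickel et al. 2009), and this inflation is real (Bellec 2018). Under complexity assumptions, some loss of this kind is unavoidable on worst-case designs (Zhang et al. 2014; Gao and Aragam 2025).

Much methodology addresses a particular form of multicollinearity, the *group effect*, in which variables are strongly related within groups and less strongly across them. The elastic net (Zou and Hastie 2005) and the principal components Lasso (Tay et al. 2021) are examples. Hu and Yang (2026) propose SPPCSO, which adds to the Lasso a quadratic penalty built from the principal components of the selected columns. In their simulations, the relevant variables are highly correlated with one another, and so are the irrelevant ones. Their consistency theorem restricts only the relevant columns. Some condition linking the two sets is indispensable, since an irrelevant copy of a relevant column makes $S$ unidentifiable. This raises a question: **is a condition between groups sufficient for efficient estimation, with no condition within them?**

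To our knowledge, earlier results do not settle it.

- Under partial orthogonality, Huang et al. (2008) need marginal correlations bounded away from zero. Buhai (2025) allows arbitrary correlation among irrelevant columns, but pays the inverse of the smallest eigenvalue of the relevant block.
- Bühlmann et al. (2013) cluster variables by canonical correlation and then apply a group Lasso. This is the closest method to ours. Its guarantee needs small canonical correlations between clusters, or an assumed group compatibility constant.
- Kelner et al. (2021, 2023, 2024) treat ill-conditioned designs with global structure: a dependency graph of low treewidth, few outlying eigenvalues, or few latent variables. A group-effect design can have order $p$ outlying eigenvalues and a dense dependency graph.
- Chandrasekaran et al. (2025) allow any design, but require a random support.

We answer the question affirmatively. For Gaussian rows with unknown covariance, we give polynomial-time estimators with the following guarantees. Here and below, $C$ denotes an absolute constant.

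1. Suppose each relevant variable lies in a set of at most $g$ variables whose generalized variance inflation factor is at most $\Gamma$. Then the error is at most $Cg^2\Gamma\sigma^2q\log p/n$ once $n\ge Cq^4g^{11}\Gamma^4\log p$.
2. Suppose instead that each such set has largest canonical correlation at most $\rho<1$ with the other variables. The same conclusion holds with the factors in $g$ and $\Gamma$ replaced by $\exp\{C\log^3(2g)/\sqrt{1-\rho^2}\}$. In particular, the set may be $S$ itself.
3. If the relevant variables are independent of the others, the error is at most $C\sigma^2q\log p/n$ once $n\ge Cq^2\log p$.

The main result is the deterministic Theorem 1, which shows that the necessary groups can be found from $X$ alone.

Section 2 defines CPCL. Section 3 proves the clustering theorem, the error bound and selection consistency for fixed designs. Section 4 treats random designs, and Section 5 concludes.

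## 2 Method

For $u,w\in\mathbb R^n$, write $\langle u,w\rangle=u^Tw/n$ and $\|u\|^2=\langle u,u\rangle$. For a set $A$ of variables, $V_A$ is the span of their columns, $\Pi_A$ is the orthogonal projection onto it, and $D(A)=\det(X_A^TX_A/n)$, with $D(\emptyset)=1$.

### 2.1 Blocks

Let $A$ and $T$ be disjoint, and let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between $V_A$ and $V_T$. Define

$$G(A,T)=\prod_i\frac1{1-\rho_i^2}=\frac{D(A)D(T)}{D(A\cup T)},\qquad H(A,T)=\frac1{1-\rho_1^2}.$$

Both equal one if either set is empty. The first is the generalized variance inflation factor of Fox and Monette (1992). Both are symmetric and nondecreasing in each argument, and $H\le G\le H^{|A|}$. Moreover, $H(A,T)$ is the best constant in

$$\|u\|^2\le H(A,T)\,\|u+w\|^2,\qquad u\in V_A,\ w\in V_T. \tag{2}$$

Fix integers $g,m\ge1$ and a number $\Gamma\ge1$. We develop two versions of the method in parallel.

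**Definition.** In version G, a set $A$ is a *block* if $|A|\le g$ and $G(A,T)\le\Gamma$ for all $T\subset A^c$ with $|T|\le m$. In version H, the same definition is used with $H$ in place of $G$.

This property is unchanged by any invertible linear transformation of the columns in $A$, so it places no limit on collinearity inside $A$. Blocks may overlap and may contain irrelevant variables. Set

$$K=\begin{cases}2g\sqrt\Gamma&\text{in version G},\\ \exp\{C_0\sqrt\Gamma\log^3(2g)\}&\text{in version H},\end{cases}\qquad \eta=\frac1{(2gK)^2},\qquad \kappa=4K^2\Gamma,$$

where $C_0$ is the absolute constant determined in the proof of Lemma 3.

### 2.2 Certified principal component Lasso

The algorithm maintains disjoint sets of variables, called *clusters*. Let $L$ be a union of clusters whose columns are linearly independent. Every $x\in V_L$ has a unique decomposition $x=\sum_Bu_B$ with $u_B\in V_B$. For a real function $v$ on the clusters of $L$, define

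$$P_vx=\sum_Bv(B)u_B .$$

When $v$ is the indicator of a nonempty union $E$ of clusters, we write $P_E$. By (2), its operator norm satisfies $\|P_E\|^2=H(E,L\setminus E)$.

An ordered pair $(B,B')$ of distinct clusters of $L$ is *separable in $L$* if the following holds.

- **Version G.** Some union $E\subset L$ of clusters contains $B'$ but not $B$, and $G(E,L\setminus E)\le\Gamma$.
- **Version H.** Some $v$ satisfies $v(B)=0$, $v(B')=1$ and $\|P_v\|\le\sqrt\Gamma$.

The function $\log D$ is submodular by the Hadamard–Fischer inequality. Hence

$$f(E)=\log G(E,L\setminus E)=\log D(E)+\log D(L\setminus E)-\log D(L) \tag{3}$$

is symmetric and submodular. The first test is therefore a submodular minimization, which takes polynomial time (Schrijver 2000; Iwata et al. 2001). The second test is a semidefinite program. As usual, we treat convex programs as solved exactly.

**Algorithm 1 (certified clustering).** Start with one cluster for each variable.

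1. For each cluster $B$, start from $T=\emptyset$. While $G(B,T)\le K^{2g}$ and some cluster $B'$ outside $B\cup T$ satisfies
$$\log G(B,T\cup B')-\log G(B,T)\ge\eta|B'|, \tag{4}$$
add $B'$ to $T$. Call the final set $L=B\cup T$ the *list* of $B$.
2. If some list contains a pair that is not separable in it, merge one such pair. Discard the merged cluster if it has more than $g$ variables. Return to step 1.
3. Otherwise, output the remaining clusters.

For each output cluster, write $X_B^TX_B/n=U_B\Lambda_BU_B^T$ and form the standardized principal components and their coefficients,

$$Z_B=X_BU_B\Lambda_B^{-1/2},\qquad \theta_B=\Lambda_B^{1/2}U_B^T\beta_B .$$

Collect these columns in $Z$. Each $\theta$ corresponds to a unique $\beta$ that vanishes on the discarded variables, and $Z\theta=X\beta$. Put

$$s=qg,\qquad \lambda=4\sigma\sqrt{\log p/n},\qquad M=\lceil(64\kappa s^2)^2\rceil,\qquad \tau=\sqrt\kappa\,\lambda .$$

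The initial estimator is the Lasso on these components:

$$\hat\theta\in\arg\min_\theta\ \tfrac12\|y-Z\theta\|^2+\lambda\|\theta\|_1 . \tag{5}$$

We debias it in the manner of Zhang and Zhang (2014) and Javanmard and Montanari (2014). For each $i$, seek $w_i\in\mathbb R^n$, depending only on $X$, with

$$\|w_i\|\le\sqrt\kappa,\qquad\langle w_i,Z_i\rangle=1,\qquad\max_{l\ne i}|\langle w_i,Z_l\rangle|\le\sqrt{\kappa/M}. \tag{6}$$

Set $b_i=\hat\theta_i+\langle w_i,y-Z\hat\theta\rangle$ if (6) is feasible, and $b_i=0$ otherwise. Let $\bar\theta_i=b_iI\{|b_i|>\tau\}$. The CPCL estimator $\tilde\beta$ corresponds to

$$\tilde\theta\in\arg\min_\theta\ \tfrac12\|y-Z\theta\|^2+\lambda\|\theta-\bar\theta\|_1 . \tag{7}$$

### 2.3 Why the construction is needed

A quadratic penalty added to the Lasso does not suffice. Let $\xi_1,\xi_2$ be independent standard normal variables, and take $x_1=\xi_1$ and $x_2=\sqrt{1-a^2}\,\xi_1+a\xi_2$, independent of the other predictors. The signal $\xi_2$ is a combination of $x_1$ and $x_2$.

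Consider any minimizer of $\frac12\|y-X\beta\|^2+Q(\beta)+\lambda\|\beta\|_1$, where $Q\ge0$ and $Q(0)=0$. This covers the Lasso, the elastic net and SPPCSO. Comparison with $\beta=0$ gives $\|\hat\beta\|_1\le\|y\|^2/(2\lambda)$. The excess prediction risk is at least $(1-a\hat\beta_2)^2$, which tends to one as $a\to0$ for any fixed $n$ and $\lambda>0$. The bounds below are uniform in $a$.

Pairwise correlations do not identify the groups either. A set of $g$ variables can be almost linearly dependent while its pairwise correlations are only about $1/g$. Correlations with outside variables can be much larger.

## 3 Error bounds and variable selection consistency

We use the following conditions.

- **(C1)** Every set of at most $m+g$ columns is linearly independent, and $m\ge8g^3K^2\log K+2g$.
- **(C2)** Every $j\in S$ belongs to some block $A_j$.
- **(C3)** $m\ge gM$.

The independence in (C1) is qualitative: no lower bound on an eigenvalue is required.

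**Lemma 1.** *Under (C1), every list has at most $m$ variables. Throughout Algorithm 1, every block is a union of clusters that have not been discarded.*

**Proof of Lemma 1.** Before the last addition to a list, (4) gives $\eta|T|\le\log G(B,T)\le2g\log K$. Thus $|L|\le2g\eta^{-1}\log K+2g\le m$.

The second claim holds initially. Suppose it holds at some stage, and a block $A$ contains exactly one of two clusters $B,B'$ in a list $L$. One of $L\cap A$ and $L\setminus A$ contains $B'$ and not $B$. By symmetry and monotonicity of $G$ and $H$, this set, or its indicator, shows that $(B,B')$ is separable. So no merge crosses the boundary of a block. A merged cluster with more than $g$ variables therefore meets no block. ∎

The next two lemmas pass from separating one pair at a time to isolating a cluster from all the others. Multiplying the separating operators would lose a factor exponential in $g$. For version G we avoid this by uncrossing, a technique that goes back to Gomory and Hu (1961). Symmetric submodular functions were used for clustering by Narasimhan et al. (2005).

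**Lemma 2.** *In version G, suppose all pairs in a list $L$ are separable. If a cluster $B\subset L$ lies in a block, then $\|P_B\|\le K$.*

**Proof of Lemma 2.** Let $A$ be the block. For each other cluster $B'\subset A\cap L$, choose a set $E$ that contains $B'$, avoids $B$, and has $f(E)\le\log\Gamma$. Add the set $L\setminus A$, which obeys the same bound. We obtain at most $g$ sets with union $L\setminus B$.

Apply submodularity to $E$ and $L\setminus E'$, and use symmetry:

$$f(E\setminus E')+f(E'\setminus E)\le f(E)+f(E')\le2\log\Gamma .$$

If $E$ and $E'$ overlap, we can therefore replace one of them by its difference with the other and keep $f\le\log\Gamma$. The union is unchanged and the total size decreases. After finitely many replacements the sets are disjoint.

Then $P_B=I-\sum_EP_E$, and $\|P_E\|^2\le G(E,L\setminus E)\le\Gamma$. Hence $\|P_B\|\le1+g\sqrt\Gamma\le K$. ∎

In version H this inequality is unavailable, and the separating functions need not be indicators. We use polynomial filters and a halving argument.

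**Lemma 3.** *The conclusion of Lemma 2 also holds in version H.*

**Proof of Lemma 3.** Put

$$R=2\sqrt\Gamma,\qquad t_0=\lfloor\log_2g\rfloor,\qquad \zeta=(2g)^{-t_0-1},\qquad r=\lceil R\log_2(2/\zeta)\rceil .$$

With $\mathsf T_r$ the Chebyshev polynomial of degree $r$, let

$$\phi(x)=\frac{\mathsf T_r\big(1+2(\tfrac14-x^2)/R^2\big)}{\mathsf T_r\big(1+1/(2R^2)\big)} .$$

The denominator is at least $\frac12(1+1/R)^r\ge\frac12\,2^{r/R}\ge1/\zeta$. Consequently

$$\phi(0)=1,\qquad|\phi(x)|\le1\ \ (|x|\le R),\qquad|\phi(x)|\le\zeta\ \ (\tfrac12\le|x|\le R). \tag{8}$$

Suppose $\|P_v\|\le R$. The values of $v$ are eigenvalues of $P_v$, so they lie in $[-R,R]$. The operator $I+2(\frac14I-P_v^2)/R^2$ has norm at most $4$. The recurrence $\mathsf T_{k+1}(x)=2x\mathsf T_k(x)-\mathsf T_{k-1}(x)$ then gives

$$\|\phi(P_v)\|\le9^r . \tag{9}$$

Let $A$ be the block, and let $w=\sum_{B\subset A\cap L}u_B$ with $\max_B\|u_B\|=1$. We construct vectors $w^t=\sum_Bu_B^t$ and families $\mathcal W_t$ of clusters in $A\cap L$ such that:

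- (a) $\|w^t\|\le9^{rt}\|w\|$ and $|\mathcal W_t|\le g2^{-t}$;
- (b) $\|u_B^t\|\le1$ for all $B$, and $\|u_B^t\|\le\zeta$ for $B\notin\mathcal W_t$;
- (c) some $B_t\in\mathcal W_t$ has $\|u^t_{B_t}\|\ge(2g)^{-t}$.

Start with $w^0=w$ and all clusters of $A\cap L$. Suppose some $B'\in\mathcal W_t$ other than $B_t$ has $\|u^t_{B'}\|\ge(2g)^{-t-1}$. Choose $v$ separating $(B_t,B')$. Both $P_v$ and $P_{1-v}$ have norm at most $R$. The families

$$\{B\in\mathcal W_t:|v(B)|<\tfrac12\},\qquad\{B\in\mathcal W_t:|1-v(B)|<\tfrac12\}$$

are disjoint and contain $B_t$ and $B'$, respectively. Let $\mathcal W_{t+1}$ be the smaller one. Set $w^{t+1}=\phi(P_v)w^t$ in the first case and $w^{t+1}=\phi(P_{1-v})w^t$ in the second. By (8) and (9), properties (a)–(c) hold at $t+1$.

Since $\mathcal W_t$ is never empty, the construction stops at some $t\le t_0$. All components other than that of $B_t$ then have norm at most $(2g)^{-t-1}$. Therefore

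$$\|w^t\|\ge(2g)^{-t}-g(2g)^{-t-1}=\tfrac12(2g)^{-t}.$$

By (a) and homogeneity, $\max_B\|u_B\|\le2(2g\,9^r)^{t_0}\|w\|$ for every $w\in V_{A\cap L}$. Since $\|P_{A\cap L}\|\le\sqrt\Gamma$,

$$\|P_B\|\le2\sqrt\Gamma\,(2g\,9^r)^{t_0}.$$

As $r\le C\sqrt\Gamma\log^2(2g)$, this is at most $K$ for a suitable absolute constant $C_0$. ∎

**Theorem 1.** *Assume (C1), in either version. Algorithm 1 runs in time polynomial in $n$ and $p$, with an exponent independent of $g$ and $\Gamma$. Every block is a union of output clusters. Every output cluster $B$ that lies in a block satisfies*

$$H(B,T)\le\kappa\qquad\text{for all }T\subset B^c,\ |T|\le m. \tag{10}$$

*In version G, $\kappa=16g^2\Gamma^2$.*

**Proof of Theorem 1.** There are fewer than $p$ merges. Between two merges, the algorithm builds at most $p$ lists. Each has at most $n$ variables and needs at most $n^2$ tests. This proves the first claim, and Lemma 1 gives the second.

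Let a block $A$ consist of the output clusters $B_1,\dots,B_k$. We claim that for all $u_i\in V_{B_i}$,

$$\max_i\|u_i\|\le2K\Big\|\sum_iu_i\Big\| . \tag{11}$$

Assume that the maximum is $\|u_1\|=1$, and put $w=\sum_iu_i$. Let $L=B_1\cup T$ be the final list of $B_1$. All its pairs are separable, so Lemma 2 or Lemma 3 gives $H(B_1,T)\le K^2$. This has two consequences. First, $z=(I-\Pi_T)u_1$ satisfies $\|z\|\ge1/K$. Second, $G(B_1,T)\le K^{2g}$, so the list stopped growing because no cluster satisfied (4).

For $B_i$ outside $L$,

$$\frac{G(B_1,T\cup B_i)}{G(B_1,T)}=\frac{D(B_1\cup T)\,D(B_i\cup T)}{D(T)\,D(B_1\cup B_i\cup T)} .$$

By the Schur complement formula, this is the generalized variance inflation factor between $(I-\Pi_T)V_{B_1}$ and $(I-\Pi_T)V_{B_i}$. The largest canonical correlation $\rho$ of these two spaces thus satisfies $\rho^2\le-\log(1-\rho^2)<\eta|B_i|$. Hence

$$|\langle z,u_i\rangle|=|\langle z,(I-\Pi_T)u_i\rangle|\le\sqrt{\eta|B_i|}\,\|z\| .$$

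For $B_i\subset T$ the inner product is zero. Since $\sum_i\sqrt{|B_i|}\le g$,

$$\|z\|^2=\langle z,u_1\rangle=\langle z,w\rangle-\sum_{i\ge2}\langle z,u_i\rangle\le\|z\|\,\big(\|w\|+g\sqrt\eta\big).$$

So $\|w\|\ge1/K-1/(2K)$, which proves (11).

Finally, let $B\subset A$, $u\in V_B$ and $x\in V_T$, with $T$ now any set as in (10). Write $x=x'+x''$ with $x'\in V_{T\cap A}$ and $x''\in V_{T\setminus A}$. By (11) and (2),

$$\|u\|\le2K\|u+x'\|\le2K\sqrt\Gamma\,\|u+x\| .$$

This is (10). ∎

To obtain statistical bounds we use Maurey's sampling argument. Oliveira (2016) uses it in a similar way to pass from sparse vectors to general ones.

**Lemma 4.** *For any coefficient vector $h$, index set $I$ and integer $N\ge1$, there is a random vector $h'$ that equals $h$ on $I$, has at most $N$ other nonzero entries, and satisfies*

$$\mathbb Eh'=h,\qquad\mathbb E\|Zh'\|^2\le\|Zh\|^2+\|h_{I^c}\|_1^2/N .$$

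**Proof of Lemma 4.** We may assume $h_{I^c}\ne0$. Draw $l\notin I$ with probability $|h_l|/\|h_{I^c}\|_1$, and form $\|h_{I^c}\|_1\operatorname{sgn}(h_l)e_l$. Replace $h_{I^c}$ by the average of $N$ independent copies of this vector. The bound follows by computing the variance, since $\|Z_l\|=1$. ∎

**Theorem 2.** *Under (C1)–(C3), with probability at least $1-2/p$,*

$$\|X(\tilde\beta-\beta^*)\|^2+\lambda\|\tilde\theta-\theta^*\|_1\le8s\sqrt\kappa\,\lambda^2, \tag{12}$$

*where $\theta^*$ corresponds to $\beta^*$. In version G, the right side equals $512\,g^2\Gamma\sigma^2q\log p/n$.*

**Proof of Theorem 2.** By Theorem 1 no relevant variable is discarded, so $X\beta^*=Z\theta^*$. Let $J$ index the components of the clusters that meet $S$. Then $|J|\le s$, and $\theta^*$ vanishes outside $J$.

Let $i\in J$ belong to the cluster $B$. Apply Lemma 4 with $I=\{i\}$ and $N=M$. The vector $Z_Bh'_B$ has norm at least $|h_i|$, and the rest of $Zh'$ involves at most $gM\le m$ variables. By (10), for every $h$,

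$$h_i^2\le\kappa\big(\|Zh\|^2+\|h_{-i}\|_1^2/M\big),\qquad i\in J. \tag{13}$$

The vectors $Z_i$ and $w_i$ depend only on $X$. By the Gaussian tail bound and a union bound, with probability at least $1-2/p$,

$$\max_i|\langle Z_i,\varepsilon\rangle|\le\lambda/2,\qquad\max_i|\langle w_i,\varepsilon\rangle|\le\tau/2 . \tag{14}$$

The second maximum is over those $i$ for which (6) is feasible. We work on this event.

*The initial estimator.* Let $h=\hat\theta-\theta^*$. Comparing the objective (5) at $\hat\theta$ and $\theta^*$ gives

$$\|Zh\|^2+\lambda\|h\|_1\le4\lambda\|h_J\|_1 . \tag{15}$$

Put $a=\max_{i\in J}|h_i|$, so that $\|h\|_1\le4sa$. Since $M\ge32\kappa s^2$, (13) gives $a^2\le\kappa\|Zh\|^2+a^2/2$. Thus $a\le\sqrt{2\kappa}\,\|Zh\|$. Substituting in (15) gives first $\|Zh\|\le4\sqrt{2\kappa}\,s\lambda$, and then

$$\|h\|_1\le32\kappa s^2\lambda . \tag{16}$$

*Debiasing.* For $i\in J$, (13) bounds the functional $h\mapsto h_i$ by $\sqrt\kappa\,\|Zh\|+\sqrt{\kappa/M}\,\|h_{-i}\|_1$. By the Hahn–Banach theorem, there are $w$ and $c$ with $\|w\|\le\sqrt\kappa$ and $\|c\|_\infty\le\sqrt{\kappa/M}$ such that $h_i=\langle w,Zh\rangle+c^Th_{-i}$ for all $h$. This $w$ satisfies (6). Hence, when (6) is infeasible, $i\notin J$ and $b_i=\theta_i^*=0$.

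When (6) is feasible, with $h=\hat\theta-\theta^*$,

$$b_i-\theta_i^*=\langle w_i,\varepsilon\rangle-\sum_{l\ne i}\langle w_i,Z_l\rangle h_l .$$

The first term is at most $\tau/2$ in absolute value by (14). So is the second, by (16) and the choice of $M$. Therefore

$$\|b-\theta^*\|_\infty\le\tau . \tag{17}$$

It follows that $\bar\theta$ vanishes outside $J$, and $\|\bar\theta-\theta^*\|_1\le2s\tau$.

*The final estimator.* Let $\tilde h=\tilde\theta-\theta^*$. Comparing (7) at $\tilde\theta$ and $\theta^*$ gives

$$\tfrac12\|Z\tilde h\|^2\le\tfrac\lambda2\|\tilde h\|_1+\lambda\|\theta^*-\bar\theta\|_1-\lambda\|\tilde\theta-\bar\theta\|_1\le2\lambda\|\theta^*-\bar\theta\|_1-\tfrac\lambda2\|\tilde h\|_1 .$$

This proves (12). ∎

For variable selection, let $\beta^d$ be the coefficient vector corresponding to $b$. For $j$ in an output cluster $B$, put $t_j=\|(I-\Pi_{B\setminus\{j\}})X_j\|$ and

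$$\hat s_j=\operatorname{sgn}(\beta_j^d)\,I\{t_j|\beta_j^d|>\sqrt g\,\tau\}.$$

Set $\hat s_j=0$ for discarded variables.

**Theorem 3.** *Assume (C1)–(C3) and*

$$|\beta_j^*|\,\|(I-\Pi_{A_j\setminus\{j\}})X_j\|>2\sqrt g\,\tau\qquad\text{for all }j\in S. \tag{18}$$

*Then $P\{\hat s=\operatorname{sgn}(\beta^*)\}\ge1-2/p$. In version G, the right side of (18) equals $32g^{3/2}\Gamma\sigma\sqrt{\log p/n}$.*

**Proof of Theorem 3.** On the event (14), every $j$ in an output cluster $B$ satisfies

$$t_j|\beta_j^d-\beta_j^*|\le\|X_B(\beta_B^d-\beta_B^*)\|=\|b_B-\theta_B^*\|_2\le\sqrt g\,\tau$$

by (17). Thus no irrelevant variable is selected. For $j\in S$ we have $B\subset A_j$, so (18) gives $t_j|\beta_j^*|>2\sqrt g\,\tau$. Hence $j$ is selected with the correct sign. ∎

Collinearity within a block must enter (18). Dropping $j$ and adjusting the other coefficients of $A_j$ changes the mean, in the norm $\|\cdot\|$, by exactly the left side of (18). No method detects this change if it is $o(\sigma/\sqrt n)$.

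## 4 Random designs

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. The matrix $\Sigma$ is positive definite and unknown. The excess prediction risk is $\mathcal R(\beta)=(\beta-\beta^*)^T\Sigma(\beta-\beta^*)$.

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Take $t^2=2(k+2)\log p$ and a union bound over supports. Put $\delta_k=11\sqrt{k\log p/n}$. With probability at least $1-2/p$,

$$\big|\|X\Delta\|^2-\Delta^T\Sigma\Delta\big|\le\delta_k\,\Delta^T\Sigma\Delta \tag{19}$$

for all $k$ with $\delta_k\le1$ and all $k$-sparse $\Delta$.

Suppose the clusters have at most $g$ variables and $\delta_{gN}\le1/2$. Let $\Delta$ be the coefficient vector corresponding to $h$. Lemma 4 with $I=\emptyset$, Jensen's inequality and (19) give

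$$\Delta^T\Sigma\Delta\le2\big(\|Zh\|^2+\|h\|_1^2/N\big). \tag{20}$$

### 4.1 Correlated groups

Let $G_\Sigma$ and $H_\Sigma$ be the population versions of $G$ and $H$.

**Theorem 4.** *Suppose each $j\in S$ lies in a set $A$ with $|A|\le g$ and $G_\Sigma(A,A^c)\le\Gamma/2$. If $n\ge Cq^4g^{11}\Gamma^4\log p$, then with probability at least $1-4/p$, version G satisfies*

$$\mathcal R(\tilde\beta)\le Cg^2\Gamma\,\frac{\sigma^2q\log p}{n}.$$

*Suppose instead that $H_\Sigma(A,A^c)\le\Gamma/2$, and put $F=\exp\{C\sqrt\Gamma\log^3(2g)\}$. If $n\ge Fq^4\log p$, then with the same probability, version H satisfies $\mathcal R(\tilde\beta)\le F\sigma^2q\log p/n$.*

**Proof of Theorem 4.** Take $m=gM$, which exceeds the bound in (C1). In both cases the sample size ensures $\delta:=\delta_{m+g}\le1/(4g)$. On the event (19), conditions (C1) and (C3) hold.

Let $\hat\Sigma=X^TX/n$, and write $\hat\Sigma_{A|T}$ for the Schur complement. For $T\subset A^c$ with $|T|\le m$, (19) gives

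$$\hat\Sigma_A\preceq(1+\delta)\Sigma_A,\qquad\hat\Sigma_{A|T}\succeq(1-\delta)\Sigma_{A|T}\succeq(1-\delta)\Sigma_{A|A^c}.$$

The quantities $G(A,T)$ and $H(A,T)$ are the determinant and the largest eigenvalue of $\hat\Sigma_{A|T}^{-1}\hat\Sigma_A$. Each therefore exceeds its population bound by a factor of at most $\{(1+\delta)/(1-\delta)\}^g\le2$. So $A$ is a block and (C2) holds.

Theorem 2 and (20) with $N=M$ now give

$$\mathcal R(\tilde\beta)\le2\big(8s\sqrt\kappa\,\lambda^2+64s^2\kappa\lambda^2/M\big)\le17s\sqrt\kappa\,\lambda^2 .$$

Substituting the two values of $\kappa$ completes the proof. ∎

*Example 1.* If the relevant variables have bounded ordinary variance inflation factors, take $g=1$. The irrelevant variables may be arbitrarily collinear.

*Example 2.* Let $x=Wz$, where $\operatorname{Cov}(z)$ has condition number $c$. Let $W$ be any invertible matrix that is block diagonal for an unknown partition into groups of size at most $g$. Version H applies with $\Gamma=2c$, uniformly in $W$.

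*Example 3.* If the largest canonical correlation between the relevant and irrelevant variables is $\rho<1$, take $A=S$, $g=q$ and $\Gamma=2/(1-\rho^2)$ in version H. No other property of $\Sigma$ is used.

### 4.2 Partial orthogonality

The simulation designs of Hu and Yang (2026) have $\Sigma_{S,S^c}=0$. Here a simpler clustering rule gives the full subset selection rate. It is the rule of Bühlmann et al. (2013) with a threshold that depends on the cluster sizes. Merge $B$ and $B'$ whenever their largest sample canonical correlation exceeds $2\delta_{|B|+|B'|}$, and discard clusters with more than $q$ variables. Let $\hat\beta$ correspond to the Lasso (5) on the resulting components.

**Theorem 5.** *If $\Sigma_{S,S^c}=0$ and $n\ge Cq^2\log p$, then $\mathcal R(\hat\beta)\le C\sigma^2q\log p/n$ with probability at least $1-4/p$.*

**Proof of Theorem 5.** Work on the event (19) and the first event in (14). Take $C$ large enough that $\delta_{129q^2}\le1/4$. For $A\subset S$ and $T\subset S^c$ with $k=|A|+|T|\le129q^2$, polarization in (19) bounds their sample canonical correlation by $\delta_k/(1-\delta_k)\le2\delta_k$. Thus no merge crosses the boundary of $S$.

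Let $J$ index the components of the clusters in $S$. At termination, the diagonal blocks of $Z_J^TZ_J/n-I$ vanish, and its $(B,B')$ block has norm at most $2\delta_{|B|+|B'|}$. Its squared operator norm is therefore at most

$$\sum_{B\ne B'}4\delta_{|B|+|B'|}^2\le968\,q^2\log p/n\le1/4 .$$

Let $h=\hat\theta-\theta^*$. Apply Lemma 4 with $I=J$ and $N=128q$. The sampled components involve a set $T\subset S^c$ of at most $128q^2$ variables, and $H(S,T)\le2$. Since (15) gives $\|h\|_1\le4\sqrt q\,\|h_J\|_2$,

$$\|h_J\|_2^2\le2\|Z_Jh_J\|^2\le4\big(\|Zh\|^2+\|h\|_1^2/N\big)\le4\|Zh\|^2+\tfrac12\|h_J\|_2^2 .$$

Hence $\|h_J\|_1\le\sqrt{8q}\,\|Zh\|$, and (15) yields $\|Zh\|^2+\lambda\|h\|_1\le128q\lambda^2$. By (20), $\mathcal R(\hat\beta)\le512q\lambda^2$. ∎

Kelner et al. (2024) give low-degree evidence that polynomial-time methods need about $q^2$ observations when the relevant variables have one near-dependency and the irrelevant variables are independent of them. If that evidence is correct, the power $q^2$ in Theorem 5 cannot be lowered.

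## 5 Conclusion

Multicollinearity confined to small groups is not a computational obstacle to sparse regression. Suitable clusters can be certified from the design in polynomial time, and $L_1$ penalization of their standardized principal components gives prediction bounds free of the condition number. For bounded $g$ and $\Gamma$, and under partial orthogonality, the error has the same order as that of best subset selection.

The results are theoretical. We report no simulations, and the powers in Theorem 4 are not optimized. When only the largest canonical correlation is bounded, the running time is polynomial, but the sample size and the error factor are quasi-polynomial in $g$. We do not know whether this is necessary. A polynomial bound in Lemma 3 for fixed $\Gamma$ would make both polynomial.
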